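# The Complexity of Finding a Fixed Point of a Nonexpansive Mapping in the Solution Set of a Multiple-Sets Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract :** Let $S$ be a nonempty bounded closed convex subset of an infinite-dimensional Hilbert space. We study deterministic methods which know $S$, evaluate an unknown nonexpansive mapping $T$ with a fixed point in $S$, and must find $x$ with $\|x-Tx\|+d(x,S)\le\varepsilon$. Allowing finitely many evaluations per round, we determine the optimal number of rounds for every $S$, up to a factor 2 and a rescaling of $\varepsilon$ by a constant depending on $S$. It is an index of Szlenk type. If $S$ has interior points, order $\varepsilon^{-1}\log(1/\varepsilon)$ evaluations are necessary, so Halpern's rate is never attained. A subgradient algorithm reaches this order for strongly convex constraints with a Slater point and bounded subdifferentials. Every order $\varepsilon^{-a}$, $1<a\le2$, is the optimal number of evaluations for some $S$.

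**Keywords :** multiple-sets split feasibility problem; fixed point problem; relaxed CQ algorithm; oracle complexity; Szlenk index.

**2020 Mathematics Subject Classification :** 47H09; 47J26; 46B20; 90C60.

## 1 Introduction

The multiple-sets split feasibility problem (MSFP) of Censor et al. [1] asks for a point of

$$S=\{x\in H:\ x\in C_i\text{ for all }i,\ \ Ax\in Q_j\text{ for all }j\}.\tag{1.1}$$

Here $A:H\to K$ is a bounded linear operator between real Hilbert spaces, and $C_i=\{c_i\le0\}$, $Q_j=\{q_j\le0\}$ are finitely many level sets of continuous convex functions. Whenever these functions are used, their subdifferentials are assumed bounded on bounded sets.

Relaxed CQ algorithms [2, 3] linearize $c_i$ at $x_n$ and $q_j$ at $Ax_n$. This gives half-spaces $C_i^n$, $Q_j^n$ and, for positive weights $l_i,\lambda_j$, the function

$$p_n(x)=\tfrac12\sum_il_i\,d(x,C_i^n)^2+\tfrac12\sum_j\lambda_j\,d(Ax,Q_j^n)^2 .$$

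Kesornprom, Pholasa and Cholamjiak [4] required in addition that the solution be fixed by a nonexpansive mapping $T:H\to H$. They proved weak convergence of the following scheme, and strong convergence of a viscosity version.

**Algorithm 1.1.** [4, Algorithm 3.3] Let $\inf\rho_n(4-\rho_n)>0$ and $\inf\beta_n(1-\beta_n)>0$. While $M_n:=\|\nabla p_n(x_n)\|^2+\|x_n-Tx_n\|^2$ is positive, set

$$y_n=x_n-\frac{\rho_np_n(x_n)}{M_n}\nabla p_n(x_n),\qquad x_{n+1}=\beta_ny_n+(1-\beta_n)Ty_n.$$

We ask how much faster any method can solve this combined problem. Call $x$ an *$\varepsilon$-solution* if

$$\|x-Tx\|+d(x,S)\le\varepsilon .\tag{1.2}$$

Without the constraint, the answer is known. Halpern's iteration needs $O(1/\varepsilon)$ evaluations (Sabach and Shtern [5], Lieder [6]). This order is optimal (Diakonikolas [7] up to a logarithm, Park and Ryu [8] exactly), and Jang and Ryu [9] recently extended the lower bounds to methods using derivatives. These results do not settle (1.2), because $T$ need not map $S$ into itself. Applied to $P_ST$, they give only $O(\varepsilon^{-2})$.

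In this paper, we answer the question for each set separately. Throughout, $H$ is infinite-dimensional and $S$ is nonempty, bounded, closed and convex.

A *method* is a deterministic rule which may depend on $S$ and $\varepsilon$. In each *round* it queries $T$ at finitely many points, chosen from the earlier answers. Let $D(\varepsilon)$ be the least $n$ such that some method queries an $\varepsilon$-solution within $n$ rounds, for every nonexpansive $T$ with a fixed point in $S$. Define $N(\varepsilon)$ in the same way with one query per round, so that $D\le N$. We prove the following.

- For every $S$, the number $D$ is equivalent to a geometric index of $S$ (Theorems 3.3 and 3.4).
- For every $S$ with interior points, $D(\varepsilon)$ is at least of order $\varepsilon^{-1}\log(1/\varepsilon)$. The logarithm cannot be avoided even for a ball (Theorem 3.5).
- For strongly convex constraints with a Slater point, this is the exact order of $N$. It is attained with one subgradient per step and no projection onto $S$ (Theorem 3.7).
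- Under Slater's condition, Algorithm 1.1 has worst-case order $\varepsilon^{-2}$. This is optimal for some split feasibility problems with two balls, and far from optimal for others (Proposition 3.8 and Example 4.2).

The general characterization concerns rounds. For $N$ it is a lower bound, which we match only for the classes stated. We know of no earlier characterization of this kind for (1.2), and no earlier lower bound above $1/\varepsilon$ for a ball.

Several ideas are borrowed. Adversarial oracles, and hard solutions with geometrically decaying coordinates, are classical in convex optimization [10]. The counting of rounds follows Nemirovski [11]. Our index modifies that of Szlenk [12], and Theorem 3.5 uses the spreading models of Brunel and Sucheston [13]. Algorithm 3.6 combines Polyak's switching rule [14] with a step of hybrid steepest descent type [15]. The exponent $2-2/\nu$ below also occurs in uniformly convex minimization [16], where the function is the unknown object.

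## 2 Preliminaries

We write $B(x,R)$ for a closed ball and $\sigma(u)=\sup_{x\in S}\langle u,x\rangle$. The symbols $O$ and $\asymp$ refer to $\varepsilon\to0$, with constants independent of $T$. Put $G=I-T$. Nonexpansiveness of $T$ is equivalent to

$$\tfrac12\|Gx-Gy\|^2\le\langle Gx-Gy,x-y\rangle\quad\text{for all }x,y.\tag{2.1}$$

**Lemma 2.1.** [17] *Let $X\subset H$ be nonempty and $U:X\to H$ nonexpansive. Then $U$ has a nonexpansive extension to $H$ all of whose displacements $Ux-x$ lie in the closed convex hull of $\{Ux-x:x\in X\}$.*

This is the extension theorem with localized range of [17], applied to the firmly nonexpansive mapping $(I-U)/2$.

**Lemma 2.2.** *Let $S=\{c\le0\}$ with $c$ continuous and convex, and let $T$ have a fixed point $z\in S$. For each $\theta>0$ there are $x^*\in S$ and $\xi^*\in\partial c(x^*)$ with $Gx^*=-\theta\xi^*$.*

*Proof.* Let $B$ be a closed ball containing $S$ in its interior. The composition of $T$ with the proximity operator of $\theta c+\iota_B$ is a nonexpansive self-mapping of $B$, so it has a fixed point $x^*$ (see [18]). Hence $Gx^*+\theta\xi^*+y=0$, with $\xi^*\in\partial c(x^*)$ and $y$ normal to $B$ at $x^*$. Pairing with $x^*-z$ gives $c(x^*)\le c(z)\le0$. So $x^*\in S$ and $y=0$. □

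Expanding $\|w'\|^2$ around $w$ gives the next fact.

**Lemma 2.3.** *If $w$ is in the weak closure of $\{w':\|w'\|^2\le M,\ \|w'-w\|^2\ge\theta\}$, then $\|w\|^2\le M-\theta$.*

We recall the Szlenk index. Given $m>0$, put $S_0=S$. Obtain $S_{k+1}$ from $S_k$ by deleting all relatively weakly open subsets of diameter at most $m$. Then $\operatorname{Sz}(m)$ is the least $k$ with $S_k=\emptyset$.

If $S$ has interior points, a translation and a dilation (which rescales $\varepsilon$) give

$$B(0,1)\subset S\subset B(0,R).\tag{2.2}$$

Let $\mu$ be the gauge of $S$ and $S^\circ=\{v:\sigma(v)\le1\}\subset B(0,1)$ its polar. Then $\partial\mu(x)=\{v\in S^\circ:\langle v,x\rangle=\mu(x)\}$.

**Definition 2.4.** Assume (2.2), fix $\varepsilon>0$, and put $\Omega_0=S\times S^\circ$. Let $\Omega_{k+1}$ be the weak closure of the set of those $(w,v)\in\Omega_k$ each weak neighbourhood of which contains some $(w',v')\in\Omega_k$ with

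$$\|w'-w\|^2>\varepsilon\big(\varepsilon+1-\langle v,w\rangle\big).\tag{2.3}$$

Then $\operatorname{Ind}(\varepsilon)$ is the least $k$ with $\Omega_k=\emptyset$.

Thus a step must have length about $\sqrt\varepsilon$ deep inside $S$, but only about $\varepsilon$ near the hyperplane $\langle v,\cdot\rangle=1$. The sets $S_k$ and $\Omega_k$ are weakly compact and decreasing. By Lemma 2.3, both indices are finite.

## 3 Main Results

### 3.1 Characterization Theorems

All our lower bounds for general methods come from one lemma. In its proof, $w$ is a provisional fixed point and $u$ is an outward drift which keeps the residual large.

**Lemma 3.1.** *Let $s\in\mathbb R$, $W=\{u:\sigma(u)\le s\}$ and $\gamma(w,u)=2(s-\langle u,w\rangle)+\|u\|^2$. Let $\Lambda_0,\dots,\Lambda_n\subset S\times W$. Call $(w,u)\in S\times W$ $k$-movable if it is in the weak closure of*

$$\{(w',u')\in\Lambda_{k-1}:\ \|w'-w\|^2\ge2\gamma(w,u)\}.$$

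*Assume that, for $1\le k\le n$, the set $\Lambda_k$ lies in the weak closure of the $k$-movable pairs. If $\Lambda_n$ contains a pair with $\|u\|>\varepsilon$, then $D(\varepsilon)>n$.*

*Proof.* Fix a method. Start from the given pair of $\Lambda_n$, and fix $a=u/\|u\|$. We answer each query $x$ by $UP_Sx$, where $U$ is a nonexpansive mapping on a finite set $X\subset S$ which grows from round to round. When $k$ rounds remain, we hold a pair $(w,u)\in\Lambda_k$ such that $\langle a,u\rangle>\varepsilon$ and, for all $x\in X$,

$$\langle a,Ux-x\rangle>\varepsilon,\tag{3.1}$$

$$\|Ux-w\|^2-\|x-w\|^2<2(\langle u,x\rangle-s).\tag{3.2}$$

Initially $X=\emptyset$.

Let $k\ge1$. The conditions on $(w,u)$ are weakly open, so we may replace this pair by a $k$-movable one. Write $\gamma=\gamma(w,u)>0$. Inequality (3.2) says that $\|Ux-w\|^2+\gamma<\|x-w+u\|^2$. Hence there is $m>0$ with $\gamma<m^2<2\gamma$ and

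$$\|Ux-w\|^2+m^2\le\|x-(w-u)\|^2\qquad(x\in X).\tag{3.3}$$

Let $X'$ consist of $X$ and the projections onto $S$ of the new queries. Let $E$ be the span of $a,w,u,X'$ and $UX$, and let $e\perp E$ be a unit vector. By (3.3), $U$ stays nonexpansive if we temporarily add the value $w-u\mapsto w+me$, whose displacement is $u+me$.

Apply Lemma 2.1 and restrict the extension to $X'$. We obtain values $Ux=y_x+h_xe$, with $y_x\in E$ and $h_x\ge0$, which satisfy (3.1) and

$$\|y_x-w\|^2+(h_x-m)^2\le\|x-w+u\|^2 .$$

Since $m^2>\gamma$, it follows that

$$\|y_x-w\|^2-\|x-w\|^2+h_x^2-2mh_x<2(\langle u,x\rangle-s)\qquad(x\in X').\tag{3.4}$$

The same $y_x,h_x$ work for every unit vector $e\perp E$, so $e$ is still at our disposal.

By movability, choose $(w',u')\in\Lambda_{k-1}$ with $\|w'-w\|^2\ge2\gamma$ and with $(P_Ew',P_Eu')$ so close to $(w,u)$ that:

- $\langle a,u'\rangle>\varepsilon$;
- (3.4) holds with $(P_Ew',u')$ in place of $(w,u)$;
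- $\zeta:=\|w'-P_Ew'\|\ge m$.

Set $e=(w'-P_Ew')/\zeta$. For $x\in X'$,

$$\|Ux-w'\|^2-\|x-w'\|^2=\|y_x-P_Ew'\|^2-\|x-P_Ew'\|^2+h_x^2-2\zeta h_x.$$

As $\zeta h_x\ge mh_x$, inequality (3.2) holds on $X'$ for $(w',u')$. This completes the round.

After $n$ rounds, (3.2) and $\sigma(u)\le s$ give $\|Ux-w\|<\|x-w\|$ on $X$. Add the value $w\mapsto w$, extend $U$ to $H$, and put $T=UP_S$. This mapping is nonexpansive, fixes $w\in S$, and agrees with all the answers. By (3.1), every query satisfies

$$\|x-Tx\|+d(x,S)\ge\|P_Sx-UP_Sx\|>\varepsilon.\qquad\square$$

**Corollary 3.2.** *Let $\|e\|=1$ and $\delta\ge\varepsilon$. If $\{x\in S:\langle e,x\rangle\ge\sigma(e)-\delta\}$ contains a ball of radius $\varrho$ of an infinite-dimensional closed affine subspace, then $D(\varepsilon)>\varrho^2/(16\varepsilon\delta)$.*

*Proof.* Take $u=2\varepsilon e$ and $s=\sigma(u)$, so that $2\gamma(w,u)\le16\varepsilon\delta$ on the ball. Let $n=\lfloor\varrho^2/(16\varepsilon\delta)\rfloor$. Let $\Lambda_k$ be the product of $\{u\}$ with the concentric ball of squared radius $\varrho^2-16k\varepsilon\delta$. Steps of length $4\sqrt{\varepsilon\delta}$ along an orthonormal sequence perpendicular to the radius show that every pair of $\Lambda_k$ is $k$-movable. □

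**Theorem 3.3.** *Assume (2.2). For $0<\varepsilon\le1$,*

$$\tfrac12\operatorname{Ind}(32R^3\varepsilon)\le D(\varepsilon)\le\operatorname{Ind}(\varepsilon/16).$$

*Proof.* *Upper bound.* Put $\theta=\varepsilon/2$ and $\varepsilon'=\varepsilon/16$, and let $\Omega_k$ be the sets of Definition 2.4 for $\varepsilon'$. All queries will lie in $S$, so an unsuccessful query $x$ has $\|Gx\|>\varepsilon$. Say that $(t,w,v)\in[0,1]\times\Omega_0$ *survives* $x$ if

$$\tfrac18\|Gx\|^2\le\langle Gx,x-tw\rangle+\theta(\langle v,x\rangle-t).\tag{3.5}$$

This condition is closed when $\Omega_0$ carries the weak topology.

One triple survives all unsuccessful queries. Indeed, Lemma 2.2 with $c=\mu-1$ gives $x^*\in S$ and $v\in\partial\mu(x^*)$ with $Gx^*=-\theta v$. Write $x^*=tw$ with $t=\mu(x^*)$ and $w\in S$. Then $\langle v,x^*\rangle=t$, so the right side of (3.5) equals $\langle Gx-Gx^*,x-x^*\rangle$. Also $\|Gx-Gx^*\|\ge\|Gx\|/2$. Now (3.5) follows from (2.1).

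Suppose that no current survivor lies in $[0,1]\times\Omega_{k+1}$. We show that one more round, if unsuccessful, removes the compact set $Y$ of survivors in $[0,1]\times\Omega_k$.

For $(t,w,v)\in Y$, put $x=tw\in S$ and $\delta=1-\langle v,w\rangle\ge0$. Since $(w,v)\notin\Omega_{k+1}$, all $(t',w',v')$ in some neighbourhood of $(t,w,v)$ in $Y$ satisfy $\|w'-w\|^2\le\varepsilon'(\varepsilon'+\delta)$. After shrinking the neighbourhood, they satisfy

$$\|x-t'w'\|^2\le t\varepsilon'\delta+2\varepsilon'^2,\qquad\langle v',x\rangle-t'\le-t\delta+\varepsilon'.$$

If such a triple survives $x$, then (3.5) and the inequality $\langle Gx,y\rangle\le\frac1{16}\|Gx\|^2+4\|y\|^2$ give

$$\tfrac1{16}\|Gx\|^2\le(4\varepsilon'-\theta)t\delta+8\varepsilon'^2+\theta\varepsilon'\le\tfrac1{16}\varepsilon^2,$$

so $x$ is successful. Cover $Y$ by finitely many such neighbourhoods and query the corresponding points $x$. This is the required round.

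Starting from $k=\operatorname{Ind}(\varepsilon')-1$, we see that $\operatorname{Ind}(\varepsilon')$ unsuccessful rounds would leave no survivor. This is impossible.

*Lower bound.* Now let $\Omega_k$ be the sets for $\varepsilon''=32R^3\varepsilon$, and let $n=D(\varepsilon)$. Put $s=3R\varepsilon$ and $\Lambda_k=\{(w,sv):(w,v)\in\Omega_k\}$. Since $\varepsilon''\ge4s$,

$$2\gamma(w,sv)\le4s(1-\langle v,w\rangle)+2s^2\le\varepsilon''(\varepsilon''+1-\langle v,w\rangle).$$

So the movability hypothesis of Lemma 3.1 holds. As $D(\varepsilon)>n$ is false, every $(w,v)\in\Omega_n$ has $\|sv\|\le\varepsilon$, and hence $\langle v,w\rangle\le1/3$.

By Lemma 2.3, each further passage from $\Omega_k$ to $\Omega_{k+1}$ lowers $\sup\|w\|^2$ by at least $\varepsilon''/2$. Thus $\Omega_{n+k}\ne\emptyset$ implies $k\le2R^2/\varepsilon''=1/(16R\varepsilon)$. Corollary 3.2, applied to $B(0,1)\cap e^\perp$ with $\delta=R$, gives $n>1/(16R\varepsilon)$. Therefore $\Omega_{2n}=\emptyset$. □

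**Theorem 3.4.** *If $S$ has empty interior, then $\operatorname{Sz}(8\varepsilon)\le D(\varepsilon)\le\operatorname{Sz}(\varepsilon/2)$ for all $\varepsilon>0$.*

*Proof.* For the upper bound take $m=\varepsilon/2$. Say that $w\in S$ survives $x$ if $\|Tx-w\|\le\|x-w\|$. This condition is weakly closed, and a fixed point always survives. Suppose that $S_{k+1}$ contains no survivor. By compactness, the survivors in $S_k$ are covered by finitely many balls $B(x,\varepsilon/2)$ with $x\in S$. Query the centres. If a point of $B(x,\varepsilon/2)$ survives $x$, then $\|x-Tx\|\le\varepsilon$. We conclude as before.

For the lower bound take $m=8\varepsilon$, $n=\operatorname{Sz}(m)-1$ and $w_0\in S_n$. Since $B(w_0,\varepsilon)\not\subset S$, there is a unit vector $e$ with $\langle e,w_0\rangle>\sigma(e)-\varepsilon$. Put $u=2\varepsilon e$, $s=\sigma(u)$ and

$$\Lambda_k=\{w\in S_k:\langle e,w\rangle>\sigma(e)-\varepsilon\}\times\{u\}.$$

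On these sets $2\gamma\le16\varepsilon^2$. Every weak neighbourhood of $w\in S_k$ contains a point of $S_{k-1}$ at distance more than $4\varepsilon$ from $w$. Hence Lemma 3.1 applies. □

### 3.2 Logarithmic Lower Bound Theorem

**Theorem 3.5.** *Assume (2.2). For $0<\varepsilon\le1/14$,*

$$\operatorname{Ind}(\varepsilon)>\frac{\ln(1/\varepsilon)}{10\,\varepsilon}.$$

*Consequently, for every $S$ with interior points there is $c_S>0$ such that $N(\varepsilon)\ge D(\varepsilon)\ge c_S\,\varepsilon^{-1}\ln(1/\varepsilon)$ for all small $\varepsilon$.*

For the unit ball one takes $v=w$ and lets $1-\|w\|^2$ decay geometrically. In general we first find vectors at which $\mu$ behaves like a multiple of the norm.

*Proof.* Fix an orthonormal sequence $(e_k)$ and a free ultrafilter $\mathcal U$ on $\mathbb N$. For bounded functions of $\mathbf k=(k_1,\dots,k_M)$, write $\operatorname{Lim}=\lim_{k_1\to\mathcal U}\cdots\lim_{k_M\to\mathcal U}$. "Almost all" refers to the corresponding iterated ultrafilter. Almost all tuples are strictly increasing.

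For $t\in\mathbb R^M$ put $x_{\mathbf k}(t)=\sum_lt_le_{k_l}$ and $g(t)=\operatorname{Lim}\mu(x_{\mathbf k}(t))$. Then $\|t\|_2/R\le g(t)\le\|t\|_2$. Let

$$\kappa(\eta)=\sup\{g(t):\ M\ge1,\ t\in\mathbb R^M,\ \|t\|_2=1,\ \|t\|_\infty\le\eta\}.$$

This decreases to a positive limit as $\eta\downarrow0$. So, with $h=\varepsilon/5$, we can fix $\eta\le h$ and $t$ such that

$$\|t\|_2=1,\qquad\|t\|_\infty\le\eta,\qquad\kappa(2\eta)\le(1+h^2)g(t).$$

Choose $v_{\mathbf k}\in\partial\mu(x_{\mathbf k}(t))$, and put $\pi_l=\operatorname{Lim}\langle v_{\mathbf k},e_{k_l}\rangle$. Then $\langle\pi,y\rangle\le g(y)$ for all $y\in\mathbb R^M$, with equality at $y=t$.

For $0\le i\le M$, let $t^i$ be $t$ with its first $i$ entries replaced by zero, and put $a_i=\|t^i\|_2^2$. The vector $y=t^i-a_it$ is orthogonal to $t$, with $\|y\|_2\le1$ and $\|y\|_\infty\le\eta$. Therefore

$$g(t)+h\langle\pi,y\rangle\le g(t+hy)\le\kappa(2\eta)\|t+hy\|_2\le(1+3h^2)g(t).$$

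It follows that

$$\langle\pi,t^i\rangle\le(a_i+3h)g(t).\tag{3.6}$$

Define the following functions of $(k_1,\dots,k_i)$, using weak limits:

$$w^i=\frac{\sum_{l\le i}t_le_{k_l}}{(1+h)g(t)},\qquad v^i=\lim_{k_{i+1}\to\mathcal U}\cdots\lim_{k_M\to\mathcal U}v_{\mathbf k}.$$

For $i<i'$, the pair $(w^i,v^i)$ is the iterated weak limit of $(w^{i'},v^{i'})$. Almost all pairs $(w^M,v^M)$ lie in the weakly closed set $\Omega_0$, so the same holds for every $i$.

By (3.6), $\operatorname{Lim}\langle v^i,w^i\rangle\ge(1-a_i-3h)/(1+h)\ge1-a_i-4h$. Hence, for almost all tuples,

$$1-\langle v^i,w^i\rangle<a_i+\varepsilon,\qquad\|w^{i'}-w^i\|^2\ge\tfrac12(a_i-a_{i'}).\tag{3.7}$$

Put $i_0=0$. As long as $a_{i_j}\ge\varepsilon$, let $i_{j+1}$ be the least index with $a_{i_{j+1}}\le(1-6\varepsilon)a_{i_j}$. Minimality and $\eta^2\le\varepsilon a_{i_j}$ give

$$a_{i_{j+1}}\ge(1-7\varepsilon)a_{i_j}\ge e^{-10\varepsilon}a_{i_j}.$$

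So the process stops at an index $i_n$ with $n>\ln(1/\varepsilon)/(10\varepsilon)$. For $j<n$ and almost all tuples, (3.7) yields

$$\|w^{i_{j+1}}-w^{i_j}\|^2\ge3\varepsilon a_{i_j}>\varepsilon\big(\varepsilon+1-\langle v^{i_j},w^{i_j}\rangle\big),$$

which is (2.3). By downward induction on $j$, almost all pairs $(w^{i_j},v^{i_j})$ lie in $\Omega_{n-j}$. Thus $\Omega_n\ne\emptyset$. The last assertion follows from Theorem 3.3. □

### 3.3 Upper Bounds on the Number of Evaluations

We return to (1.1). Let $c$ be the maximum of all the functions $c_i$ and $q_j\circ A$, so that $S=\{c\le0\}$. A *Slater point* is a point $x^\circ$ with $c(x^\circ)<0$. If one exists, convexity of $c$ on the segment $[x^\circ,x]$ gives

$$d(x,S)\le\frac{\operatorname{diam}S}{|c(x^\circ)|}\max\{c(x),0\}.\tag{3.8}$$

Suppose that $S\subset B(x_1,R)$, and scale $c$ so that its subgradients on $B(x_1,2R)$ have norm at most 1. The next algorithm uses the constraint itself as the viscosity term.

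**Algorithm 3.6.** Put $\theta=\varepsilon/8$. Stop if $c(x_n)\le\varepsilon$ and $\|x_n-Tx_n\|\le\varepsilon$. Otherwise take $\xi_n\in\partial c(x_n)$ and set

$$x_{n+1}=\begin{cases}x_n-\frac\theta2\xi_n,&c(x_n)>\varepsilon,\\[2pt] \frac12(x_n+Tx_n)-\frac\theta2\xi_n,&c(x_n)\le\varepsilon.\end{cases}$$

**Theorem 3.7.** *Assume that $T$ has a fixed point in $S$ and that, for some $b>0$ and $\nu\ge2$,*

$$c(y)\ge c(x)+\langle\xi,y-x\rangle+b\|y-x\|^\nu\qquad(x,y\in H,\ \xi\in\partial c(x)).\tag{3.9}$$

*Then Algorithm 3.6 stops after at most $\int_0^{R^2}\frac{ds}{\theta(\theta+bs^{\nu/2})}$ updates. If there is also a Slater point, then $N(\varepsilon)=O(\varepsilon^{-2+2/\nu})$ for $\nu>2$, and*

$$N(\varepsilon)\asymp D(\varepsilon)\asymp\varepsilon^{-1}\log(1/\varepsilon)\qquad\text{for }\nu=2.$$

Condition (3.9) holds with $\nu=2$ when all $c_i,q_j$ are strongly convex and $A$ is bounded below.

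*Proof.* Take $x^*,\xi^*$ from Lemma 2.2 and put $d_n=\|x_n-x^*\|$. We claim that each update satisfies

$$d_{n+1}^2\le d_n^2-\theta(\theta+bd_n^\nu).\tag{3.10}$$

By induction we may assume $d_n\le R$, so that $\|\xi_n\|,\|\xi^*\|\le1$.

**Case 1.** If $c(x_n)>\varepsilon$, then $\langle\xi_n,x_n-x^*\rangle\ge\varepsilon+bd_n^\nu$ by (3.9). Hence $d_{n+1}^2\le d_n^2-\theta(\varepsilon+bd_n^\nu)+\theta^2/4$, which implies (3.10).

**Case 2.** Otherwise $y:=Gx_n-Gx^*$ has $\|y\|\ge7\theta$, and $x_{n+1}=x_n-\frac12\big(y+\theta(\xi_n-\xi^*)\big)$. From (2.1) and (3.9),

$$d_{n+1}^2\le d_n^2-\tfrac12\|y\|^2-2\theta bd_n^\nu+\tfrac14(\|y\|+2\theta)^2\le d_n^2-4\theta^2-2\theta bd_n^\nu .$$

This proves (3.10). The integrand in the statement is decreasing, so its integral over each interval $[d_{n+1}^2,d_n^2]$ is at least 1. This bounds the number of updates.

The integral is $O(\varepsilon^{-2+2/\nu})$ for $\nu>2$, and equals $(\theta b)^{-1}\ln(1+bR^2/\theta)$ for $\nu=2$. By (3.8), the last iterate is an $O(\varepsilon)$-solution. A Slater point is an interior point of $S$, so Theorem 3.5 gives the matching lower bound for $\nu=2$. □

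**Proposition 3.8.** *Assume that there is a Slater point and that $T$ has a fixed point in $S$. For fixed $x_1$, Algorithm 1.1 finds an $\varepsilon$-solution in $O(\varepsilon^{-2})$ iterations. If $x_1$ is an interior point of $S$, this is its exact worst-case order.*

*Proof.* Write $p=p_n(x_n)$ and $\Delta_n=p^2/M_n+\|y_n-Ty_n\|^2$. By [4, (3.37)], for a fixed point $z\in S$,

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\min\{\rho_n(4-\rho_n),\beta_n(1-\beta_n)\}\,\Delta_n.$$

So $(x_n)$ and $\sum\Delta_n$ are bounded independently of $T$. Since $\|y_n-x_n\|\le4p/\sqrt{M_n}$, we have $\|x_n-Tx_n\|^2\le65\Delta_n$.

Also $\|\nabla p_n(x_n)\|^2\le2Lp$, where $L=\sum l_i+\|A\|^2\sum\lambda_j$. Thus $p^2\le\Delta_n(2Lp+65\Delta_n)$, and so $p\le(2L+9)\Delta_n$. Bounded subgradients give $\max\{c(x_n),0\}=O(\sqrt p)$. The first claim now follows from (3.8).

For the second, choose a ball $B(z,\varrho)\subset S$ with $\|x_1-z\|=\varrho$, and let $\varepsilon<\varrho$. Let $T$ rotate about $z$ by an angle $\varphi$ in a plane through $z$ and $x_1$, with $\sin(\varphi/2)=\varepsilon/\varrho$. The iterates stay in the ball, so $y_n=x_n$. Each step multiplies $\|x_n-z\|$ by at least $\cos(\varphi/2)$. Hence

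$$\|x_n-Tx_n\|^2\ge4\varepsilon^2(1-\varepsilon^2/\varrho^2)^{n-1}>\varepsilon^2$$

whenever $n-1<3\varrho^2/(4\varepsilon^2)$. □

## 4 Examples

**Example 4.1.** Let $\|e\|=1$, $\nu>2$ and $S=\{x:\|x\|^\nu+\langle e,x\rangle\le0\}$. The defining function satisfies (3.9) (see [19]), and $-e/2$ is a Slater point. Here $\sigma(e)=0$, and $S$ contains every point $-\varepsilon e+y$ with $y\perp e$ and $\|y\|^2\le\varepsilon^{2/\nu}-\varepsilon^2$. Corollary 3.2 and Theorem 3.7 give

$$N(\varepsilon)\asymp D(\varepsilon)\asymp\varepsilon^{-2+2/\nu}.$$

**Example 4.2.** Let $\|A\|=1<R$ and $S=\{x:\|x\|\le R,\ \|Ax\|\le1\}$. This is a split feasibility problem with two balls, with $c_1=\|\cdot\|^2-R^2$ and $q_1=\|\cdot\|^2-1$.

(a) Suppose that $A$ has infinite-dimensional kernel or non-closed range. By the spectral theorem, there is an infinite-dimensional closed subspace $Y$ on which $\|Ay\|\le\varepsilon R^{-2}\|y\|$.

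Fix $\bar x$ with $\|A\bar x\|=1$ and $\|\bar x\|<R$, and let $e$ be the unit vector along $A^*A\bar x$. Then $\sigma(e)=\langle e,\bar x\rangle$. The points

$$(1-\varepsilon/R)\bar x+y,\qquad y\in Y\cap e^\perp,\quad\|y\|\le R-\|\bar x\|,$$

lie in $S$ and satisfy $\langle e,\cdot\rangle\ge\sigma(e)-\varepsilon$. By Corollary 3.2 and Proposition 3.8, $N\asymp D\asymp\varepsilon^{-2}$. Here no deterministic method improves the order of Algorithm 1.1.

(b) Suppose that $A$ has finite-dimensional kernel and closed range. Then $\|Ay\|\ge a\|y\|$ on $(\ker A)^\perp$ for some $a>0$. Put $b=\min\{a^2,R^{-2}\}$. We have $\mu(w)^2=\max\{\|w\|^2/R^2,\|Aw\|^2\}$. As in Lemma 2.3, if points $w'\in S$ converge weakly to $w$ with $\|w'-w\|^2\ge\theta$, then $\liminf\mu(w')^2\ge\mu(w)^2+b\theta$.

Let $h_k=\inf_{\Omega_k}(1-\mu(w)^2)$. Since $1-\langle v,w\rangle\ge(1-\mu(w)^2)/2$, we obtain

$$h_{k+1}\ge h_k+b\varepsilon(\varepsilon+h_k/2).$$

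As $0\le h_k\le1$ while $\Omega_k\ne\emptyset$, this gives $\operatorname{Ind}(\varepsilon)=O(\varepsilon^{-1}\log(1/\varepsilon))$. By Theorems 3.3 and 3.5, $D\asymp\varepsilon^{-1}\log(1/\varepsilon)$. If $A$ is also injective, Theorem 3.7 gives the same order for $N$.

**Example 4.3.** Let $H=\ell^2$ and $S=\{x:\|x\|_p\le1\}$ with $1\le p<2$. This set has empty interior.

Steps of length $2m$ in fresh coordinates show that $S_k$ contains all finitely supported $w$ with $\|w\|_p^p\le1-k(2m)^p$. Conversely, each $w\in S_{k+1}$ is a weak limit of points $w'\in S_k$ with $\|w'-w\|_p\ge\|w'-w\|_2>m/2$. Splitting the coordinates into a head and a tail gives $\|w\|_p^p\le\sup_{S_k}\|\cdot\|_p^p-(m/2)^p$.

Hence $\operatorname{Sz}(m)\asymp m^{-p}$, and Theorem 3.4 yields $D\asymp\varepsilon^{-p}$. The exponent tends to 2 as $p\uparrow2$, and drops to 1 at $p=2$.

Table 1: Optimal orders in infinite dimensions

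| Constraints | Rounds $D$ | Evaluations $N$ |
|---|---|---|
| Strongly convex $c$, Slater point | $\varepsilon^{-1}\log(1/\varepsilon)$ | same order (Algorithm 3.6) |
| Example 4.1 | $\varepsilon^{-2+2/\nu}$ | same order (Algorithm 3.6) |
| Example 4.2(a) | $\varepsilon^{-2}$ | same order (Algorithm 1.1) |
| Example 4.2(b) | $\varepsilon^{-1}\log(1/\varepsilon)$ | same order if $A$ is injective |
| Example 4.3 | $\varepsilon^{-p}$ | at least this order |
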